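\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\nt}{\tilde{n}}

\begin{document}

\title{Stochastic Bounded Confidence Opinion Dynamics: A Short Proof of the Two-Agent Concentration Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic bounded confidence dynamics model noisy exchanges of opinion in which the chance of persuasion depends on the extent of disagreement. Consider two agents that start in agreement, are subject to i.i.d.\ sub-Gaussian noise, and influence each other with probability at least of order $x^{-a}$, $0\le a<2$, when their opinions differ by a large amount $x$. Sushmitha Shree, Kishore, Chatterjee and Jagannathan showed that the opinion difference at a finite time is concentrated around zero. Their proof rests on a recursion for conditional moment generating functions. We give a proof that consists of one observation about sample paths, a union bound, and the inequality of arithmetic and geometric means. It recovers their bounds in full and enlarges the exponent in the principal one. It also controls the largest difference up to the given time, and it needs neither symmetric noise nor a monotone influence function.
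\end{abstract}

\section{Introduction}
\label{sec:intro}
People revise their views by talking to one another, and the study of opinion dynamics asks what these exchanges do to a society over time. In most mathematical models, an opinion is a real number that is updated in discrete steps. Linear models \cite{DeGroot} let an agent average over its neighbors in a social graph. Bounded confidence models \cite{Deffuant,HK} let it average only over agents whose opinions are near its own.

Baccelli, Chatterjee and Vishwanath \cite{BCV} combined the two in stochastic bounded confidence (SBC) dynamics. There, influence is a random event whose probability depends on the opinion difference, and every update is noisy. They gave conditions under which opinion differences approach a stationary distribution. The steady state of a continuous-time variant was studied in \cite{Woo}.

The finite-time question was taken up by Sushmitha Shree, Kishore, Chatterjee and Jagannathan \cite{SKCJ}. They considered two agents that start in agreement, with symmetric sub-Gaussian noise and an influence probability at least of order $x^{-(2-\delta)}$ at distance $x$. For $\beta<\delta/4$, they bounded the probability that the opinions differ by order $t^{1/2-\beta}$ at time $t$ by a stretched exponential in $t$. Their proof conditions on the path staying inside a growing envelope and then bounds a conditional moment generating function recursively. A later paper \cite{SCJ} keeps this scheme, makes its constants explicit, and extends it to bistar graphs with bounded noise. We know of no other proof.

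Here we prove the result of \cite{SKCJ} by a direct argument. To reach a distant level for the first time, the opinion difference must accumulate a large amount of noise during a stretch of time free of influence. A short stretch is unlikely to supply the noise, and a long stretch is unlikely to be free of influence. A union bound over the possible stretches completes the proof.

This trade-off is familiar in the theory of stochastic resetting. Splitting a path at its last reset, and optimizing over the time elapsed since, is standard when resets occur at a constant rate \cite{MSS,EMS}. In that setting, Frimpong \cite{Frimpong} combines the same optimization with a union bound over reset intervals to bound a running maximum. Position-dependent rates have been studied for Brownian motion by Pinsky \cite{Pinsky} and by Keidar and Reuveni \cite{KR}, among others. We borrow the last-reset decomposition from this literature. Our contribution is to apply it to SBC dynamics at the \emph{first} crossing of the level, where it removes the need for any preliminary bound on the path.

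Sec.~\ref{sec:SBC} recalls the model, and Sec.~\ref{sec:main} states and discusses the result. Sec.~\ref{sec:outline} explains the argument and compares it with the earlier one. The complete proof is in Appendices~\ref{app:thm} and~\ref{app:prop}.

\section{Stochastic Bounded Confidence Opinion Dynamics}
\label{sec:SBC}
In the version of SBC dynamics used in \cite{SKCJ}, agents occupy the vertices of an undirected graph, and agent $u$ holds an opinion $X_u(t)\in\mathbb{R}$ at time $t=0,1,\dots$. Each edge $(u,v)$ carries a measurable influence function $G_{u,v}:[0,\infty)\to[0,1]$. At each time, some disjoint pairs of neighbors meet. A pair that meets is \emph{influenced} with probability $G_{u,v}(|X_u(t)-X_v(t)|)$, in which case both opinions move to their average. All other opinions stay where they are. Every agent $u$ then adds an independent noise term $n_u(t)$, where $n_u(\cdot)$ is an i.i.d.\ sequence with mean zero.

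Noise rules out lasting consensus. The dynamics is instead called \emph{stable} when the opinion differences converge in distribution. For two agents, the threshold for stability found in \cite{BCV} is inverse-square decay of the influence function.

\section{Main Result and Discussion}
\label{sec:main}
Let two agents with influence function $G$ meet at every step. Put $Y(t)=X_1(t)-X_2(t)$ and $\nt(t)=n_1(t)-n_2(t)$. As noted in \cite{SCJ}, the influence decisions can be generated by i.i.d.\ uniform variables $U(t)$ on $[0,1]$, independent of the noise. The agents are influenced at time $t$ if $U(t)<G(|Y(t)|)$, so that
\begin{equation}
\label{eq:model}
Y(t+1)=
\begin{cases}
\nt(t), & U(t)<G(|Y(t)|),\\
Y(t)+\nt(t), & \text{otherwise.}
\end{cases}
\end{equation}
We write $\Pz$ for probability when $Y(0)=0$, and set
\[
Y^*(t)=\max_{0\le s\le t}|Y(s)|.
\]
The notation $G(x)\gtrsim x^{-a}$ means $\liminf_{x\to\infty}x^aG(x)>0$.

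\begin{definition}[{Sub-Gaussian Noise \cite[Sec.~2.3]{BLM}}]
For $\sigma>0$, the class $\mathcal{SG}(\sigma^2)$ consists of the centered random variables $X$ with $\mathbb{E}[e^{\lambda X}]\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$.
\end{definition}

The only fact we need about this class is the usual tail bound. If $S$ is a sum of $j$ independent $\mathcal{SG}(\sigma^2)$ variables and $x>0$, then
\begin{equation}
\label{eq:tail}
\mathbb{P}(|S|\ge x)\le 2\exp\Big(-\frac{x^2}{2\sigma^2 j}\Big).
\end{equation}
This is Markov's inequality for $e^{\pm\lambda S}$ with $\lambda=x/(\sigma^2j)$.

\begin{proposition}
\label{prop:main}
Consider the dynamics \eqref{eq:model} with i.i.d.\ $\nt(t)\in\mathcal{SG}(\sigma^2)$ and $G(x)\gtrsim x^{-a}$, where $0\le a<2$. Fix $c>0$ and $\beta<\frac12$, and let
\[
\eta=\max\Big\{\Big(\frac12-\beta\Big)\Big(1-\frac a2\Big),\,-2\beta\Big\}>0.
\]
There is a constant $c_2>0$ such that, for all $t\ge1$,
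\begin{equation}
\label{eq:main}
\Pz\big(Y^*(t)\ge c\,t^{\frac12-\beta}\big)\le 2\exp(-c_2t^{\eta}).
\end{equation}
In particular, for any $\delta>0$, the probability $\Pz(|Y(t)|\ge c\,t^{\frac12-\beta})$ is at most
\begin{enumerate}
\item[(i)] $2\exp(-c_2t^{\frac\delta6-\frac{2\beta}3})$ if $G(x)\gtrsim x^{-(2-\delta)}$ and $\beta<\frac\delta4$;
\item[(ii)] $2\exp(-c_2t^{\frac\delta2-\beta})$ if $G(x)\gtrsim x^{-(1-\delta)}$ and $\beta<\frac\delta2$.
\end{enumerate}
\end{proposition}

Parts (i) and (ii) are the main result of \cite{SKCJ}, Proposition~1 there, with its prefactors $4c_1t^2$ and $4c_1t$ replaced by $2$. The two theorems from which that result was derived also follow from \eqref{eq:main}, as we check in Appendix~\ref{app:earlier}.

The case of interest is $\beta>0$, where the threshold lies below the diffusive scale $\sqrt t$ and $\eta$ equals the first term of the maximum. The second term serves only to cover negative $\beta$. For $0\le\beta<\delta/4$, the exponent $\eta$ is at least $3/2$ times the exponent in (i). Moreover, \eqref{eq:main} holds for every $\beta<1/2$. The noise need not be symmetric, and $G$ may be non-monotone or vanish on a bounded set.

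\section{Proof Outline}
\label{sec:outline}
We first describe the argument for a constant influence function, and then explain why a decaying one costs almost nothing more.

\subsection{Constant Influence: The Basic Trade-Off}
Suppose that $G\equiv g$. By \eqref{eq:model}, $Y$ is the sum of the noise terms since the agents were last influenced. If that happened $j$ steps ago and $|Y|\ge k$ now, then $j-1$ chances of influence were missed and $j$ noise terms have a sum of magnitude at least $k$. These requirements are independent, and together they cost an exponent of about
\[
gj+\frac{k^2}{2\sigma^2j}\;\ge\;\frac{\sqrt{2g}}{\sigma}\,k.
\]
The right side does not depend on $j$, so we can afford a union bound over all stretches of time.

\subsection{Extending to Decaying Influence}
When $G$ decays, influence becomes rare once $|Y|$ is large. However, before $|Y|$ first reaches $k$, it is smaller than $k$. Hence only the values of $G$ below $k$ matter. The hypothesis $G(x)\gtrsim x^{-a}$ also says nothing about small $x$, so we let a visit to a fixed interval $[-L,L]$ play the same role as an influence. This gives the following bound, from which Proposition~\ref{prop:main} is obtained by substitution.

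\begin{theorem}
\label{thm:main}
Consider the dynamics \eqref{eq:model} with i.i.d.\ $\nt(t)\in\mathcal{SG}(\sigma^2)$. Let $0\le L<k$ and $g\in[0,1]$, and suppose that $G(x)\ge g$ for $L<x<k$. Then, for all $t\ge1$,
\[
\Pz(Y^*(t)\ge k)\le 6t^2e^{-I},
\]
where
\[
I=\max\Big\{\frac{\sqrt{2g}}{\sigma}(k-L),\ \frac{(k-L)^2}{2\sigma^2t}\Big\}.
\]
\end{theorem}

If $G(x)\ge bx^{-a}$ for $x\ge L$, with $b,L>0$ and $0\le a<2$, we may take $g=bk^{-a}$. For $k\ge 2L$, this yields
\begin{equation}
\label{eq:power}
\Pz(Y^*(t)\ge k)\le 6t^2\exp\Big(-\frac{\sqrt{b/2}}{\sigma}\,k^{1-\frac a2}\Big).
\end{equation}
The power $1-a/2$ agrees with the stationary tails obtained in \cite{KR} for Brownian motion reset at a rate of order $|x|^{-a}$. If $k$ is a large enough multiple of $(\ln t)^{2/(2-a)}$, then the right side of \eqref{eq:power} is at most $6t^{-2}$. By the Borel--Cantelli lemma, $Y^*(t)=\mathcal{O}((\ln t)^{2/(2-a)})$ almost surely.

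The proofs in \cite{SKCJ,SCJ} work at the fixed time $t$, and so they need a preliminary bound on the path to keep $G(|Y|)$ from being too small. They use the envelope $D\tau^{1/2+\beta'}$ for $\tau$ between an initial time $h(t)$ and $t$. This calls for a comparison with a free random walk to bound the chance of leaving the envelope, a symmetry argument to pass from one conditioning to the next, a recursion for the conditional moment generating function, and a joint choice of $\beta'$, $h(t)$ and the Chernoff parameter. Working at the first crossing of $k$ removes all four steps. It also accounts for the better exponent, since $G$ is now evaluated at $k$ rather than at the much larger envelope.

\section{Concluding Remarks}
For two agents with sub-Gaussian noise and influence at least of order $x^{-a}$, $a<2$, finite-time concentration follows from a union bound over stretches without influence. The argument uses the fact that one influence erases the whole opinion difference. On a larger graph, a third agent can pull a pair apart, and we make no claim about that case.

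\appendix
\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}
For integers $0\le r<s\le t$, let $B_{r,s}$ be the event that
\begin{gather*}
U(\tau)\ge g \quad\text{for all } r<\tau<s, \quad\text{and}\\
|\nt(r)+\dots+\nt(s-1)|\ge k-L.
\end{gather*}

Suppose that $Y^*(t)\ge k$. Let $s$ be the first time with $|Y(s)|\ge k$. Let $r$ be the last time before $s$ at which the agents are influenced or $|Y(r)|\le L$. Such a time exists because $Y(0)=0$. For $r<\tau<s$, there is no influence and $L<|Y(\tau)|<k$, so $U(\tau)\ge G(|Y(\tau)|)\ge g$. Also, by \eqref{eq:model},
\[
Y(s)=y+\nt(r)+\dots+\nt(s-1),
\]
where $y=0$ if the agents are influenced at time $r$, and $y=Y(r)$ otherwise. In both cases $|y|\le L$. Hence $B_{r,s}$ occurs.

Now fix a deterministic pair $r<s$, and put $j=s-r$. The uniform variables are independent of the noise, so \eqref{eq:tail} gives
\begin{align*}
\Pz(B_{r,s})&\le(1-g)^{j-1}\cdot2\exp\Big(-\frac{(k-L)^2}{2\sigma^2j}\Big)\\
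&\le 2e\,\exp\Big(-gj-\frac{(k-L)^2}{2\sigma^2j}\Big)\le 6e^{-I}.
\end{align*}
The last step uses the inequality of arithmetic and geometric means for the first term of $I$, and $j\le t$ for the second. There are at most $t^2$ pairs $(r,s)$, and a union bound finishes the proof. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:prop}
Choose $b,L>0$ with $G(x)\ge bx^{-a}$ for $x\ge L$, and let $k=c\,t^{1/2-\beta}$. For large $t$ we have $k\ge2L$, and Theorem~\ref{thm:main} applies with $g=bk^{-a}\le G(k)\le 1$. Since $k-L\ge k/2$,
\[
I\ge\max\Big\{\frac{\sqrt{b/2}}{\sigma}k^{1-\frac a2},\ \frac{k^2}{8\sigma^2t}\Big\}\ge2\kappa t^\eta
\]
for a constant $\kappa>0$. As $\eta>0$, there is a $t_0\ge1$ such that the probability in \eqref{eq:main} is at most $6t^2e^{-2\kappa t^\eta}\le e^{-\kappa t^\eta}$ for $t\ge t_0$. Take $c_2=\min\{\kappa,\,t_0^{-\eta}\ln2\}$. Then \eqref{eq:main} also holds for $t<t_0$, where its right side is at least $1$.

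For (i) and (ii), it remains to compare exponents.

In (i), $G\le1$ forces $\delta\le2$, so $a=2-\delta\in[0,2)$ and $\beta<\frac12$. If $\beta\ge0$, then $\eta\ge\frac\delta4-\beta=\frac32(\frac\delta6-\frac{2\beta}3)>0$. If $\beta<0$, then $\eta$ is at least both $\frac\delta4$ and $-2\beta$, and hence at least $\frac23\cdot\frac\delta4+\frac13(-2\beta)=\frac\delta6-\frac{2\beta}3$.

In (ii), $G\le1$ forces $\delta\le1$, so $a=1-\delta\in[0,1)$ and $\beta<\frac12$. If $\beta\ge-\frac12$, then
\[
\eta\ge\Big(\frac12-\beta\Big)\frac{1+\delta}2
=\frac\delta2-\beta+\frac{(1-\delta)(1+2\beta)}4\ge\frac\delta2-\beta.
\]
If $\beta<-\frac12$, then $\eta\ge-2\beta\ge\frac\delta2-\beta$. \hfill$\square$

\subsection{The Intermediate Theorems of \cite{SKCJ}}
\label{app:earlier}
This subsection is not needed for Proposition~\ref{prop:main}. Theorems~1 and~2 of \cite{SKCJ} bound $\Pz(|Y(t)|\ge k)$, for $k=c\,t^{1/2-\beta}$ and $\beta>0$, by expressions that are at least $2e^{-\lambda k}$. In each, $\lambda$ is specified by its order $t^{-\rho}$.
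\begin{itemize}
\item Their Theorem~1 has $a=1-\delta$, $\beta<\frac\delta2$ and $\rho=\frac a2$. The noise is centered and bounded, and so is sub-Gaussian by Hoeffding's lemma \cite[Sec.~2.3]{BLM}.
\item Their Theorem~2 has $a=2-\delta$, $\beta<\frac\delta4$ and $\rho=(\frac12+\beta')\frac a2$ with $\beta'>0$. The noise is sub-Gaussian.
\end{itemize}
In both cases $\rho\ge(\frac12-\beta)\frac a2$, and therefore $\frac12-\beta-\rho\le\eta$. With $\lambda=(c_2/c)\,t^{-\rho}$, we get $\lambda k\le c_2t^\eta$. Thus \eqref{eq:main} gives $\Pz(|Y(t)|\ge k)\le2e^{-\lambda k}$ for all $t\ge1$, which implies both theorems.

\end{document}
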